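# Outlier Patterns and Symmetries That Admit Posterior Robustness: A Classification with Invariant-Tail Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian model is posterior robust if it eventually ignores the diverging part of the data and uses the rest. This property has been established one model at a time. We determine when it is attainable at all. An outlier pattern is a linear subspace, such as a set of cells, a whole vector, or a shifted group in a hierarchy. Given finitely many patterns and a semialgebraic group of linear symmetries containing the rescalings, we prove that a posterior robust equivariant model exists if and only if two conditions of linear algebra hold. In that case a single contamination rule, the invariant-tail mixture, works for every Bayesian model, whether hierarchical, non-Gaussian or nonparametric. A logarithmic moment gives convergence in measure over the outlier configurations, and stronger assumptions give pointwise convergence. We also show that, among groups closed under transposition, only the block scalings of sandwich models allow rejection of outliers diverging at arbitrary rates. As applications, we obtain robust hierarchical and generalized linear models, and show that the matrix normal model has an equivariant robust version exactly when the matrices are square.

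**Key words**: Equivariance; Hierarchical model; Invariant measure; Posterior robustness; Super heavy-tailed distribution.

## 1 Introduction

Multivariate data can be outlying in many ways. A single cell may be wrong, a whole vector may be wrong, or all members of a group may be shifted together. Ideally, a posterior discards the contaminated directions and keeps everything else. It should also respect the symmetries of the problem, so that a change of units, for example, does not change which observations are discarded.

The theory of this rejection began with location parameters (Dawid, 1973; O'Hagan, 1979). Polynomial tails do not suffice for a scale parameter (Andrade and O'Hagan, 2006), whereas log-Pareto tails do (Desgagné, 2015). Separate arguments cover linear regression (Gagnon et al., 2020; Hamura et al., 2022) and some generalized linear models (Gagnon and Wang, 2024; Pia and Vanhatalo, 2026).

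For normal vectors, Hamura, Irie and Sugasawa (2025), hereafter HIS, proved robustness against element-wise outliers. Their correlation-intact sandwich mixture (CSM) multiplies each error by its own signed log-Pareto variable. They showed that several natural alternatives fail, and left hierarchical and non-Gaussian models open. Arashi and Sadeghkhani (2026) showed that normal scale mixtures with a shared shape retain the direction of an outlying vector. They restored rejection with an outlier component of fixed shape and scale, which gives up equivariance; see Hamura et al. (2024) for the univariate idea. A conflict between affine equivariance and cellwise robustness is also familiar for point estimators (Alqallaf et al., 2009; Hubert et al., 2026). To our knowledge, no criterion says which combinations of outliers and symmetries are feasible.

We give such a criterion in Theorem 1. The continuous symmetries must preserve each outlier pattern, and those fixing a generic outlier must preserve volume on its pattern. Necessity holds for all positive error densities, not only scale mixtures. For sufficiency, we construct the *invariant-tail mixture* (ITM), which can be attached to any Bayesian model. Theorems 3 and 4 then explain the special position of the sandwich form and extend it beyond normal errors.

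Several ingredients are classical. The volume condition is a version of Weil's criterion for invariant measures, familiar from the theory of relative invariants (Sato and Kimura, 1977). Contamination models go back to Box and Tiao (1968), and HIS discuss an additive one for cells. Our analysis of several patterns uses the principle of a single big jump (Foss et al., 2013). Domination by logarithmic factors follows Hamura et al. (2022).

Section 2 introduces the models and the ITM. Section 3 states the theorems, Section 4 gives examples, and Section 5 discusses limitations. The proofs are in the Supplementary Materials.

## 2 Multivariate Models and Invariant-Tail Mixture

### 2.1 Multivariate models and their symmetries

Let $H$ be a group of invertible $p\times p$ matrices containing $aI$ for all $a>0$. We assume that $H$ is semialgebraic, that is, described by finitely many polynomial equations and inequalities. It is then a Lie group with finitely many components. Write $\mathfrak h$ for its Lie algebra.

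An *equivariant model* for $y\in\mathbb R^p$ has the form
$$
p(y\mid\theta)=|\det h|^{-1}f_\psi\{h^{-1}(y-\mu)\},\qquad \theta=(\mu,h,\psi),\quad \mu\in\mathbb R^p,\ h\in H. \tag{1}
$$
Here $f_\psi$ is a positive probability density and $\psi$ is any further parameter. In the CSM, $h$ is the diagonal matrix of scales and $\psi$ is the correlation matrix. A prior is *regular* if it has the same null sets as the product of Lebesgue measure, Haar measure and some law of $\psi$.

Our positive results need much less structure. A *clean model* is any joint probability law of a parameter $\theta$, in a standard Borel space, and vectors $x_1,\dots,x_n\in\mathbb R^p$. It comes with a positive definite scatter matrix $\Sigma=\Sigma(\theta)$. The vectors may be dependent, and $\theta$ may include random effects.

A *contamination rule* assigns a law $Q_\Sigma$ on $\mathbb R^p$ to each $\Sigma$. We observe
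$$
y_i=x_i+\zeta_i,\qquad \zeta_i\mid\theta,x_1,\dots,x_n\ \overset{\rm ind.}{\sim}\ Q_{\Sigma(\theta)}. \tag{2}
$$
The rule is *equivariant* if $h$ carries $Q_\Sigma$ to $Q_{h\Sigma h^\top}$ for every $h\in H$. Then (2) inherits every symmetry $x\mapsto m+hx$, $\Sigma\mapsto h\Sigma h^\top$ of the clean model.

### 2.2 Outlier patterns and invariant densities

Let $\mathcal A$ be a finite family of nonzero subspaces of $\mathbb R^p$, called *patterns*. Element-wise contamination corresponds to the coordinate subspaces. We consider two conditions on $L\in\mathcal A$.

* **(C1)** $AL\subset L$ for every $A\in\mathfrak h$.
* **(C2)** For almost every $d\in L$, every $A\in\mathfrak h$ with $Ad=0$ satisfies $\operatorname{tr}(A|_L)=0$.

Under (C1), $L$ has finitely many images $hL$, and both conditions pass to these images. When the conditions hold, we add the images to $\mathcal A$. Let $J_L(h)$ be the absolute Jacobian of $h:L\to hL$.

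**Lemma 1.** *If all patterns satisfy (C1) and (C2), there are semialgebraic functions $\Delta_L\ge0$ on $L$, positive almost everywhere, such that*
$$
\Delta_{hL}(hv)J_L(h)=\Delta_L(v),\qquad h\in H,\ v\in L\in\mathcal A. \tag{3}
$$

In particular, $\Delta_L$ is homogeneous of degree $-\dim L$. For diagonal $H$ and a coordinate subspace, one may take $\prod_j|v_j|^{-1}$ over its coordinates. Up to logarithms, this is the tail of the CSM.

### 2.3 Invariant-tail mixture

For $v\in L$ and $k=\dim L$, put
$$
r=(v^\top\Sigma^{-1}v)^{1/2},\qquad a_L(v)=\det(\Sigma^{-1}|_L)^{1/2}r^{-k},
$$
where $\Sigma^{-1}|_L$ is the restricted quadratic form. Define
$$
q_L(v)=\phi\,\frac{\min\{\Delta_L(v),\ a_L(v)\log r\}}{(\log r)^5}\,\mathbb 1[r\ge e]. \tag{4}
$$
If $s_k$ is the area of the unit sphere in $\mathbb R^k$, polar coordinates give
$$
\int_{\log r>\tau}q_L(v)\,dv\le \frac{\phi s_k}{3\max(1,\tau)^3}. \tag{5}
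$$
Given $\varepsilon\in(0,1)$, choose $\phi>0$ with $\phi\sum_Ls_{\dim L}/3\le\varepsilon$. Let $\xi_L\in L$ have density $q_L$ away from the origin and its remaining mass at the origin. The ITM is the rule
$$
\zeta=\sum_{L\in\mathcal A}\xi_L,\qquad \text{with independent summands}.
$$
It is equivariant by (3), and $Q_\Sigma(\{0\})\ge1-\varepsilon$.

The second term in the minimum makes the mass small, uniformly in $\Sigma$. Along a generic ray the first term eventually applies, and it does not involve the parameter.

## 3 Theory of Posterior Robustness for General Patterns

### 3.1 Outliers and robustness

Choose $L_i\in\mathcal A\cup\{0\}$, where $L_i=0$ means that $y_i$ is not outlying. Let
$$
y_i=c_i+\omega_id_i,\qquad d_i\in L_i,\qquad \min_i\omega_i\to\infty .
$$
The non-outlying part $u_i$ is the projection of $y_i$ on $L_i^\perp$. Write $\Pi(\cdot\mid y)$ and $\Pi(\cdot\mid u)$ for the two posteriors of $\theta$ under the same model. Norms of measures are total variation norms.

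**Definition 1.** The model is *pointwise posterior robust* if, for all choices of patterns,
$$
\|\Pi(\cdot\mid y)-\Pi(\cdot\mid u)\|\to0 \tag{6}
$$
for every $c$ and almost every $d$. It is *posterior robust in measure* if (6) holds in probability when $c=u$ follows its prior predictive law and $d$ is drawn independently from any density on $\prod_iL_i$.

**Definition 2.** The model is *likelihood robust* if, for each observation, each $L\in\mathcal A$ and almost every $d\in L$, there are constants $C(\omega)>0$ such that
$$
\frac{p(c+\omega d\mid\theta)}{C(\omega)}\to\bar p(c\mid\theta):=\int_Lp(c+s\mid\theta)\,ds\qquad\text{for all }c,\theta .
$$

These extend the definitions of HIS from coordinate subspaces to general ones. Robustness in measure is the weaker of the two posterior notions, so it gives the stronger impossibility result.

### 3.2 Likelihood and posterior robustness

Put $\kappa=e+\|\Sigma\|+\|\Sigma^{-1}\|$. Our only assumption on the clean model, prior included, is
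$$
\mathbb E\big[\{\log(\kappa+\max_i|x_i|)\}^{5n}\big]<\infty . \tag{7}
$$
It holds whenever $\kappa$ and the $|x_i|$ have a finite moment of some positive order. Normal models with Cauchy and inverse-Wishart priors are examples.

**Theorem 1.** *For any $H$ and $\mathcal A$, the following are equivalent.*

1. *Some model (1) with a regular prior is posterior robust in measure for one observation.*
2. *Every pattern satisfies (C1) and (C2).*
3. *For each $\varepsilon\in(0,1)$, there is an equivariant rule with $Q_\Sigma(\{0\})\ge1-\varepsilon$ that makes (2) posterior robust in measure, for every $n$ and every clean model satisfying (7).*

*When these hold, the ITM is such a rule.*

Thus feasibility depends only on the patterns and the symmetry. The error distribution and the hierarchy play no role, and the number of outliers is unrestricted. The implication from 1 to 2 also holds with further conditionally independent observations, and with likelihood robustness in place of posterior robustness.

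Under additional assumptions, the convergence is pointwise.

**Theorem 2.** *Assume (C1) and (C2). Suppose that, given $\theta$, the $x_i$ are independent with positive densities bounded by $b(\theta)(1+|x|)^{-p-1}$. Then the ITM is likelihood robust, with*
$$
C(\omega)=\phi\,\Delta_L(d)\,\omega^{-\dim L}(\log\omega)^{-5}.
$$
*If $b$ and $\kappa$ have finite prior moments of all orders, it is pointwise posterior robust.*

The exceptional directions form a fixed null set in each pattern. Different observations may therefore diverge in the same direction.

### 3.3 On necessity of the two conditions

We sketch the reasons here and give the proof in Section S2.

For (C1), let $A\in\mathfrak h$. The matrix $\exp(A/\omega)$ barely changes the parameter, but it moves $c+\omega d$ by approximately $Ad$. An equivariant posterior therefore cannot distinguish $c$ from $c+Ad$ in the limit. If $Ad\notin L$, it must lose part of the non-outlying data.

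For (C2), take $L=\mathbb R^2$, $c=0$ and $d=(1,0)^\top$, and suppose $T=\operatorname{diag}(1,a)\in H$. Since $T$ fixes the outlier, the transformed parameter $T\theta$ satisfies
$$
p(\omega d\mid T\theta)=a^{-1}p(\omega d\mid\theta)\qquad\text{for every }\omega .
$$
No choice of tails changes this ratio. For the diagonal group, such directions are exceptional. For the full linear group, every direction is of this kind.

Super heavy tails are also unavoidable. Applying Definition 2 to $\theta$ and its image under $y\mapsto c+a(y-c)$ shows that $\omega^{\dim L}p(c+\omega d\mid\theta)$ is slowly varying whenever $\bar p(c\mid\theta)<\infty$.

### 3.4 On necessity of the sandwich form for unequal rates

So far, the outlying components of one vector diverge at a common rate. Call (1) *robust at arbitrary rates* if, for almost every $(c,d)\in\mathbb R^{2p}$ and all $\theta,\theta'$,
$$
\frac{p(c+ad\mid\theta)}{p(c+ad\mid\theta')}\to1\qquad\text{as }\|a^{-1}\|\to0,\quad a\in H.
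$$
For diagonal $H$, this lets every cell diverge at its own rate.

**Theorem 3.** *If $\mathfrak h$ contains $A$ and $N\ne0$ with $AN-NA=N$, no model (1) is robust at arbitrary rates.*

*If $H$ is closed under transposition, such a model exists if and only if $\mathbb R^p$ splits into orthogonal blocks such that every $h\in H$ maps each block onto a block by a multiple of an isometry.*

Up to orthogonal maps, these groups act by $\Sigma\mapsto T\Sigma T$, where $T$ is scalar on each block. This is the sandwich form.

For cells, the sandwich construction needs no normality. Index all cells by $j$, let $(\theta,(\mu_j,x_j)_j)$ have any joint law with $x_j\ne0$, and set $y_j=\mu_j+t_jx_j$. The $t_j$ are independent of each other and of the rest, with law
$$
(1-\phi)\pi_0(dt)+\frac{\phi\gamma\,\mathbb 1[|t|>1]}{2|t|(1+\log|t|)^{1+\gamma}}\,dt .
$$
Here $\phi\in(0,1)$, $\gamma>0$, and $\pi_0$ is a law on $[1,2]$. The CSM has normal $x$ and $\pi_0=\delta_1$.

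**Theorem 4.** *Let $\mathcal L$ be the set of outlying cells, and assume*
$$
\mathbb E\prod_{j\in\mathcal L}\{\log(e+|\mu_j|+|x_j|)\}^{1+\gamma}<\infty .
$$

*(a) Convergence (6) holds in measure for $y_j=\omega_jd_j$, $j\in\mathcal L$, as $\min_j\omega_j\to\infty$.*

*(b) Suppose that all $\mu_j=0$ and that $\pi_0$ has a bounded density. Fix nonzero values of the other cells with positive predictive density. Then (6) holds along every sequence with $\min_{j\in\mathcal L}|y_j|\to\infty$. The same is true if only $|y_j|$ or $\lfloor|y_j|\rfloor$ is recorded, and in the last case zero counts are allowed.*

## 4 Examples

### 4.1 Hierarchical and generalized linear models

If $H$ consists of the positive scalars, (C1) and (C2) hold for every subspace. Any finite list of patterns is therefore compatible with location and scale equivariance.

For a hierarchical model, regard the whole data set as one vector. Let $\mathcal A$ contain the spans of all nonempty sets of coordinate vectors and group indicators. When a group shifts to infinity, the ITM discards its level and keeps its within-group contrasts. Level shifts and slope changes in time series are handled in the same way.

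For a positive response, apply Theorem 4(b) and record $|y_j|$. For a count, let $x_j$ be the clean count plus a uniform variable on $(0,1)$, and record $\lfloor|y_j|\rfloor$. Under a log link with linear predictor $\eta_j$, we have $\mathbb E(x_j\mid\theta)\le1+e^{\eta_j}$. By the Markov and Hölder inequalities, the moment assumption holds if the $\eta_j$ have moments of order $(1+\gamma)|\mathcal L|$. This covers gamma, Poisson and negative binomial mixed models, with any proper prior on the shape or dispersion.

### 4.2 Changes of units, regression and graphical models

Suppose that $H$ contains all positive diagonal matrices. Then (C1) permits only coordinate subspaces. Moreover, $\mathfrak h$ is spanned by the diagonal matrices and some matrix units $E_{jl}$. If one with $j\ne l$ occurs, then
$$
A=E_{jl}-(d_l/d_j)E_{jj}
$$
annihilates a generic $d$ and has nonzero trace, so (C2) fails for $L=\mathbb R^p$. The setting of the CSM is therefore maximal: neither another pattern nor another continuous symmetry can be added.

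In particular, no affine equivariant model (1) rejects outlying vectors. Neither does a joint model of response and covariates that is equivariant under regression shifts and changes of units. The same holds for the full symmetry group of a Gaussian graphical model in which one vertex's closed neighborhood contains another's, since that group contains a shear (Draisma et al., 2013).

### 4.3 Matrix and tensor normal models

For $p_1\times\dots\times p_m$ arrays with separable covariance, $H$ consists of Kronecker products of invertible matrices. Take $L=\mathbb R^p$ with $p=\prod_jp_j$. Then $\mathfrak h=\mathbb RI\oplus\mathfrak h_0$, where $\mathfrak h_0$ comes from $\prod_j\mathrm{SL}_{p_j}$ and is traceless. Hence (C2) fails at $d$ exactly when $d\in\mathfrak h_0d$.

If $\prod_j\mathrm{SL}_{p_j}$ has a nonconstant homogeneous invariant polynomial $P$, Euler's identity excludes this wherever $P(d)\ne0$. If it has none, it has no nonconstant rational invariant either, because it has no nontrivial characters. Rosenlicht's theorem then gives a dense complex orbit (Popov and Vinberg, 1994), so $\mathfrak h_0d=\mathbb R^p$ for almost every $d$.

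Bryan et al. (2018) proved that a nonconstant invariant exists if and only if
$$
\prod_jp_j+\sum_{\emptyset\ne S\subset\{1,\dots,m\}}(-1)^{|S|}\gcd(p_j:j\in S)^2\ \ge\ 0. \tag{8}
$$
Thus **an equivariant model can reject outlying arrays if and only if (8) holds**. This is also the condition for the tensor normal likelihood of a single centered array to be bounded almost surely (Derksen et al., 2022).

For matrices, (8) means $p_1=p_2$, and the invariant tail is $|\det Y|^{-p_1}$. Formats $2\times3\times4$ and $2\times3\times6$ are feasible, while $2\times3\times5$ is not.

## 5 Discussion

Theorem 1 reduces the existence of a robust equivariant model to linear algebra, but its scope has limits. The impossibility statements concern conditionally independent vectors. Under logarithmic moments alone, Theorems 1 and 4(a) give convergence in measure, which does not imply the almost-everywhere statement of HIS for the CSM.

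All limits keep the sample size fixed, and we give no guarantee for outliers of moderate size. The ITM also has one component per pattern, so long lists of patterns raise computational questions that we have not addressed.

---

# Supplementary Materials

## S1 Notations and lemmas for the proofs

Write $P_L$ and $P_L^\perp$ for the orthogonal projections on $L$ and $L^\perp$. Constants $C$ may change from line to line. They, and the thresholds for "large $\omega$" in uniform bounds, do not depend on $\theta$ or the clean data.

### Proof of Lemma 1

The group acts on the semialgebraic set of pairs $z=(L,v)$ with $v\in L\in\mathcal A$. Write $J(h,z)=J_L(h)$.

For almost every $z$, condition (C2) says that $J(\cdot,z)=1$ on the identity component of the stabilizer of $z$. The stabilizer has finitely many components, and the positive reals have no nontrivial finite subgroup. Hence $J(\cdot,z)=1$ on the whole stabilizer. The set $Z$ of such $z$ is invariant and semialgebraic.

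A semialgebraic equivalence relation has a semialgebraic choice of representatives, and a semialgebraic family of nonempty sets has a semialgebraic selection (van den Dries, 1998, Chapter 6). We can therefore write $z=k(z)s(z)$ on $Z$, with semialgebraic $k(z)\in H$ and $s$ constant on orbits. Put $\Delta(z)=1/J(k(z),s(z))$ on $Z$, and $\Delta=0$ elsewhere. Since $k(hz)^{-1}hk(z)$ fixes $s(z)$, the chain rule gives (3). ∎

Let $L^\circ$ be the set of $d\in L$ near which $\Delta_L$ is positive and continuous, and which lie in no sum of patterns that fails to contain $L$. The empty sum is included, so $0\notin L^\circ$. Semialgebraic functions are continuous off a closed null set, so $L^\circ$ is open and has full measure in $L$.

**Lemma S1.** *Let $D\subset L^\circ$ be compact and $k=\dim L$.*

*(a) There is $\eta>0$ such that, for large $\omega$, $d\in D$ and $s\in L$ with $|s|\le\eta\omega$,*
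$$
\omega^k(\log\omega)^5q_L(\omega d-s)\le C(\log\kappa)^5 .
$$
*For fixed $d,s,\Sigma$, the left side converges to $\phi\Delta_L(d)$.*

*(b) For $M\in\mathcal A$ and $R\ge e$, we have $\mathbb P(|\xi_M|>R)\le C(\log\kappa/\log R)^3$.*

*(c) For $|v|\ge e$, we have $q_M(v)\le C\kappa^{p+4}|v|^{-\dim M}(\log|v|)^{-4}$.*

*Proof.* We have $r\ge|v|/\sqrt\kappa$ and $a_M(v)\le\kappa^p|v|^{-\dim M}$. When $r\ge e$, it follows that
$$
\log|v|\le2\log\kappa\,\log r .
$$
With (5) and (4), this gives (b) and (c).

For (a), choose $\eta$ so that $d-s/\omega$ stays in a compact subset of $L^\circ$. Homogeneity of $\Delta_L$ and the last display give the bound. For fixed $d,s,\Sigma$, we have $\log r\sim\log\omega$ and $\omega^ka_L(\omega d-s)\log r\to\infty$. The minimum in (4) is therefore eventually $\Delta_L(\omega d-s)$, which gives the limit. ∎

## S2 Theorem 1

Steps 1 and 2 prove that statement 1 implies statement 2. Steps 3 and 4 prove that statement 2 implies statement 3.

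For the remaining implication, apply the rule of statement 3 to $x\sim\mathrm N_p(\mu,hh^\top)$ with $\Sigma=hh^\top$. The result has the form (1), and a regular prior with light enough tails satisfies (7).

### Step 1: necessity of (C1)

An affine map $T$ with linear part $h_0\in H$ acts by $T\theta=(T\mu,h_0h,\psi)$, and
$$
p(Ty\mid T\theta)=|\det h_0|^{-1}p(y\mid\theta).
$$
Fix $L\in\mathcal A$. The predictive law of $u$ is equivalent to Lebesgue measure on $L^\perp$. Taking ratios of posterior densities, robustness in measure gives
$$
F_\omega:=\frac{p(u+\omega d\mid\theta)}{p(u+\omega d\mid\theta')}\ \longrightarrow\ F:=\frac{\bar p(u\mid\theta)}{\bar p(u\mid\theta')} \tag{S1}
$$
in measure, with $0<F<\infty$ almost everywhere. The underlying measure is any probability $\lambda$ on $(\theta,\theta',u,d)$ equivalent to the product of two priors and Lebesgue measure.

We use only (S1). It also follows from likelihood robustness. It is unaffected by further conditionally independent observations, whose positive likelihoods cancel.

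Let $A\in\mathfrak h$ and $T_\omega=\exp(A/\omega)$. Define the linear map $S_\omega(u,d)=(u',d')$ on $L^\perp\times L$ by $T_\omega(u+\omega d)=u'+\omega d'$. Then
$$
S_\omega\to S,\qquad S(u,d)=(u+P_L^\perp Ad,\ d).
$$
Put $\Phi_\omega=(T_\omega,T_\omega,S_\omega)$ and $\Phi=(I,I,S)$. Equivariance gives $F_\omega\circ\Phi_\omega=F_\omega$.

Group translations and invertible linear changes of variable act continuously on $L^1$. Hence $\lambda\circ\Phi_\omega^{-1}\to\lambda\circ\Phi^{-1}$ in total variation, and $F\circ\Phi_\omega\to F\circ\Phi$ in measure. The first fact and (S1) give $(F_\omega-F)\circ\Phi_\omega\to0$ in measure. Therefore $F\circ\Phi=F$ almost everywhere.

Suppose $AL\not\subset L$. Then $v=P_L^\perp Ad\ne0$ for almost every $d$. By Fubini's theorem, we can fix $u,d,\theta',h,\psi$ with $v\ne0$ so that, for some constant $C_0$,
$$
\bar f(u+v-P_L^\perp\mu)=C_0\,\bar f(u-P_L^\perp\mu)\qquad\text{for almost every }\mu .
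$$
Here $\bar f=\bar p(\cdot\mid0,h,\psi)$ is a probability density on $L^\perp$. Integration gives $C_0=1$, so $\bar f$ has period $v$. This is impossible for a probability density, and (C1) follows.

### Step 2: necessity of (C2)

Pass to a sequence along which (S1) holds almost everywhere. Fix $(u,d)$ for which it holds for almost every $(\theta,\theta')$.

Let $A\in\mathfrak h$ satisfy $Ad=0$, and put $T(y)=u+e^A(y-u)$. This map fixes every point $u+\omega d$, so
$$
p(u+\omega d\mid T\theta)=e^{-\operatorname{tr}A}\,p(u+\omega d\mid\theta).
$$
By (C1), $e^A$ preserves $L$. A change of variable gives
$$
\bar p(u\mid T\theta)=e^{-\operatorname{tr}A}\int_Lp(u+e^{-A}s\mid\theta)\,ds=e^{-\operatorname{tr}A+\operatorname{tr}(A|_L)}\,\bar p(u\mid\theta).
$$
Since $T$ preserves prior null sets, there is a pair $(\theta,\theta')$ for which (S1) holds both there and at $(T\theta,\theta')$, with finite positive limits. Comparing the two limits gives $\operatorname{tr}(A|_L)=0$.

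### Step 3: one contaminated vector

Assume (C1) and (C2), and fix $x$ and $\Sigma$. Write $x+\zeta=U+W$ with $U\in L^\perp$ and $W\in L$. Let $B\subset L^\perp$ be bounded and $D\subset L^\circ$ compact. Let $\nu_\omega$ be $(\log\omega)^5$ times the law of $(U,W/\omega)$, restricted to $B\times D$. With $K=\kappa+|x|$, we claim that
$$
\nu_\omega\to\operatorname{law}(U)|_B\otimes\phi\Delta_L(v)\,dv|_D\ \text{ in total variation},\qquad \|\nu_\omega\|\le C(\log K)^5 . \tag{S2}
$$

If $K>\omega^{1/(4p+16)}$, the bound follows from $\|\nu_\omega\|\le(\log\omega)^5$. Assume the opposite, as is eventually the case for fixed $K$. Call $\xi_M$ large if $|\xi_M|>\sqrt\omega$. We split the event $\{U\in B,\ W\in\omega D\}$ into three parts.

*No summand other than $\xi_L$ is large.* Put $V=x+\sum_{M\ne L}\xi_M$, so that $|V|\le C\sqrt\omega$ and $U=P_L^\perp V$. For large $\omega$, the atom $\xi_L=0$ cannot give $W\in\omega D$. Given the other summands, $W/\omega$ therefore has density $\omega^kq_L(\omega d-P_LV)$ on $D$. By Lemma S1(a) and bounded convergence, this part has the limit and the bound in (S2).

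*At least two summands are large.* By Lemma S1(b), this part of $\nu_\omega$ has mass at most $C(\log\kappa)^6/\log\omega$. That tends to zero, and is at most $C(\log K)^5$ because $\kappa\le\omega$.

*Exactly one summand $\xi_M$ is large, with $M\ne L$.* Then $\xi_M$ is within $C\sqrt\omega$ of $\omega D$. If $M\not\supset L$, this is impossible for large $\omega$, since $D$ has positive distance from $M$. If $M\supsetneq L$, the admissible values have volume at most $C\omega^{\dim M-1/2}$. By Lemma S1(c), their probability is at most $C\kappa^{p+4}\omega^{-1/2}\le C\omega^{-1/4}$. This part tends to zero uniformly, which proves (S2).

### Step 4: the posterior

Given $(\theta,x_1,\dots,x_n)$, the observations are independent. Apply (S2) to each outlying one and take the product. By (7), we may integrate the result by dominated convergence.

Thus the joint law of $(\theta,(U_i)_i,(W_i/\omega_i)_i)$, multiplied by $\prod_{L_i\ne0}(\log\omega_i)^5$, converges in total variation on the chosen sets to
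$$
\operatorname{law}(\theta,(U_i)_i)\otimes\prod_{L_i\ne0}\phi\Delta_{L_i}(v_i)\,dv_i .
$$
The conditional law of $\theta$ is $\Pi(\cdot\mid y)$ before the limit and $\Pi(\cdot\mid u)$ in the limit.

For finite measures $m,m'$ and probability kernels $G,G'$, the triangle inequality gives
$$
\int\|G-G'\|\,dm'\le2\|m\otimes G-m'\otimes G'\| .
$$
Hence (6) holds in measure on the chosen sets. These sets exhaust $L_i^\perp\times L_i^\circ$, where $\Delta_{L_i}>0$. This completes the proof. ∎

## S3 Theorem 2

Fix $c\in\mathbb R^p$ and $d\in L^\circ$, and let $k=\dim L$. If $g$ is the clean density, then
$$
p(c+\omega d\mid\theta)=\mathbb E\,g(X),\qquad X=c+\omega d-\sum_M\xi_M .
$$
The integral of $g$ over any affine subspace is at most $Cb$.

Take $\eta$ from Lemma S1(a) with $D=\{d\}$. Choose $\delta>0$ so that $(|\mathcal A|+2)\delta$ is smaller than $\eta$, and smaller than the distance from $d$ to every sum of patterns not containing $L$.

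The event $|X|>\delta\omega$ contributes at most $Cb\,\omega^{-p-1}$ to the expectation. On its complement, let $\mathcal B=\{M:|\xi_M|>\delta\omega\}$, and let $M^*$ be the sum of the members of $\mathcal B$. For large $\omega$, the choice of $\delta$ forces $M^*\supset L$.

By Lemma S1(c), applied on dyadic shells, the law of $\xi_M$ restricted to $|\xi_M|>\delta\omega$ is dominated by
$$
C\kappa^{p+4}\sum_{j:\,2^j\ge\delta\omega}j^{-4}\,\mathrm N(0,4^jP_M).
$$
The weights $j^{-4}$ sum to at most $C(\log\omega)^{-3}$. Convolving over $\mathcal B$ gives a mixture of normal laws on $M^*$, whose covariances there are at least a constant times $\omega^2I$. The contribution of $\mathcal B$ is therefore at most
$$
Cb\,\kappa^C\omega^{-\dim M^*}(\log\omega)^{-3|\mathcal B|}.
$$
Unless $\mathcal B=\{L\}$, either $|\mathcal B|\ge2$ or $\dim M^*>k$. All these contributions, multiplied by $\omega^k(\log\omega)^5$, are then at most $Cb\kappa^C/\log\omega$.

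For $\mathcal B=\{L\}$, put $V=\sum_{M\ne L}\xi_M$ and substitute $\xi_L=\omega d-s$. The contribution is
$$
\mathbb E\int_Lg(c+s-V)\,q_L(\omega d-s)\,\mathbb 1[\,|X|\le\delta\omega,\ \mathcal B=\{L\}\,]\,ds .
$$
The indicator tends to one and forces $|s|\le\eta\omega$. Also, $\mathbb E\int_Lg(c+s-V)\,ds=\bar p(c\mid\theta)\le Cb$. Lemma S1(a) and dominated convergence now give
$$
\omega^k(\log\omega)^5p(c+\omega d\mid\theta)\to\phi\Delta_L(d)\,\bar p(c\mid\theta),
$$
and the left side is at most $Cb\kappa^C$. This is likelihood robustness.

Under the moment assumption, the product of these bounds over the observations is integrable under the prior. The scaled joint likelihood therefore converges in $L^1$ of the prior to a positive function. Normalizing gives (6). ∎

## S4 Theorem 3

### Step 1: exponentially many disjoint sets of outliers

Suppose $AN-NA=N\ne0$. Then $AN^j-N^jA=jN^j$ for all $j$, so $N$ is nilpotent. Put $s=e^N$ and $t=e^{A\log2}$, so that $tst^{-1}=s^2$. By binary expansion, each $s^m$ with $0\le m<2^l$ is a product of at most $3l$ factors from $\{s,t,t^{-1}\}$. This is the familiar exponential growth of the $ax+b$ group.

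Choose a row vector $w$ with $wN\ne0$ and $wN^2=0$. The function $\tau(d)=wd/(wNd)$ is defined almost everywhere, is invariant under scaling, and satisfies $\tau(s^md)=\tau(d)+m$.

Assume robustness at arbitrary rates. Fix $\psi$ and a value of $c$ for which the defining limit holds for almost every $d$. Put
$$
G(a,d)=|\det a|\,f_\psi(c+ad).
$$
For $h\in H$, the density $|\det h|f_\psi\{c+h(y-c)\}$ belongs to the model. Hence $G(ha,d)/G(a,d)\to1$ as $\|a^{-1}\|\to0$.

Let $\mathcal S=\{2I,s,t,t^{-1}\}$, and let $\Gamma$ be the countable group it generates. Choose a positive integer $C_1$ with $2^{C_1}\ge\max_{h\in\mathcal S}\|h^{-1}\|^3$, and $\delta>0$ with $(C_1+3)\delta<\log2$. There are an integer $j$ and a set $B$ of positive measure such that
$$
G(ha,d)\ge e^{-\delta}G(a,d)\qquad\text{for }d\in B,\ h\in\mathcal S,\ a\in\Gamma,\ \|a^{-1}\|\le2^{-j}.
$$
Shrink $B$, keeping positive measure, so that $\tau(B)$ lies in an interval of length less than one.

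Start from $2^jI$, multiply $C_1l$ times by $2I$, and then apply the factors of $s^m$. Every intermediate matrix satisfies $\|a^{-1}\|\le2^{-j}$. The final matrices $a_m=2^{j+C_1l}s^m$ give disjoint sets $a_mB$, since $\tau$ separates them. Therefore
$$
1\ge\sum_{m<2^l}\int_BG(a_m,v)\,dv\ge2^le^{-(C_1+3)\delta l}\int_BG(2^jI,v)\,dv .
$$
The right side diverges as $l\to\infty$, a contradiction.

### Step 2: groups closed under transposition

Suppose that a robust model exists, and let $\mathfrak p$ be the symmetric matrices in $\mathfrak h$. For $A\in\mathfrak p$, the map $N\mapsto AN-NA$ on $\mathfrak h$ is self-adjoint for the trace inner product. By Step 1 and rescaling of $A$, it has no nonzero eigenvalue, so it vanishes. The members of $\mathfrak p$ therefore commute. Let $V_1,\dots,V_J$ be their joint eigenspaces.

The real Zariski closure of $H$ is closed under transposition and has Lie algebra $\mathfrak h$. By the polar decomposition for such groups (Knapp, 2002, Proposition 1.143), each of its elements is $Oe^A$, with $O$ an orthogonal member of the group and $A\in\mathfrak p$. The matrix $e^A$ is scalar on each $V_j$. The matrix $O$ normalizes $\mathfrak p$, so it permutes the $V_j$. This is the stated block form.

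Conversely, given such blocks, take
$$
f(y)\propto\prod_j(1+|P_{V_j}y|)^{-\dim V_j}\{\log(e+|P_{V_j}y|)\}^{-2}.
$$
If all blocks of $d$ are nonzero, every block of $y=c+ad$ diverges as $\|a^{-1}\|\to0$. The powers of the block scalings cancel $|\det h|$, so $p(y\mid\mu,h)/f(y)\to1$. ∎

## S5 Theorem 4

**(a)** Consider one cell given $(\mu,x)$. Let $D=\{1/R\le|d|\le R\}$ and $K=e+|\mu|+|x|$. For fixed $(\mu,x)$, the component $\pi_0$ eventually cannot reach $\omega D$. The density of $y/\omega$ on $D$, multiplied by $(\log\omega)^{1+\gamma}$, then converges uniformly to $\phi\gamma/(2|d|)$.

If $K\le\sqrt\omega$ and $\omega$ is large, the event $y\in\omega D$ confines $|t|$ to an interval $[a,4R^2a]$ with $a\ge\sqrt\omega/(2R)$. Its probability is at most $C(\log\omega)^{-1-\gamma}$. If $K>\sqrt\omega$, then $\log\omega\le2\log K$. In both cases,
$$
(\log\omega)^{1+\gamma}\,\mathbb P(y\in\omega D\mid\mu,x)\le C(\log K)^{1+\gamma}.
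$$
These two facts replace (S2), and Step 4 of Section S2 applies with cells in place of vectors.

**(b)** Let $\pi$ be the density of $t$, and put $w(t)=|t|\pi(t)$, which is bounded. The density of $y$ given $x$ is $w(y/x)/|y|$. As $|y|\to\infty$,
$$
\frac{2(\log|y|)^{1+\gamma}}{\phi\gamma}\,w(y/x)\to1 .
$$
Splitting at $|x|=\sqrt{|y|}$ bounds this expression by $C\{\log(e+|x|)\}^{1+\gamma}$. The likelihood of the fixed nonzero cells is bounded in $x$. By dominated convergence, the scaled full likelihood converges in $L^1$ of the law of $(\theta,x)$ to the likelihood of the non-outlying cells. Normalizing gives (6).

Recording $|y|$ or $\lfloor|y|\rfloor$ replaces the displayed expression by a weighted average over the unrecorded values, with weights free of $x$. The limit and the bound are unchanged. For counts, the likelihood of the other cells is at most one, so zeros are allowed. ∎
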